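\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\ee}{\mathbf e}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title[Memory and chaos in the Landau-Lifshitz-Bloch equation]
{Every non-uniform magnetostatic coil can drive the 2D and 3D Landau-Lifshitz-Bloch equation into chaos above the Curie temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Landau-Lifshitz-Bloch equation above the Curie temperature in a smooth bounded domain of $\R^n$, $n=2,3$, driven by finitely many fixed coils. We ask which coils make the magnetization forget its initial state under every periodic current. Among smooth divergence-free and curl-free coil fields, only the uniform ones do. More generally, let one coil field be real analytic with non-constant modulus. We prove that suitable periodic currents make the root mean square magnetization iterate any prescribed continuous self-map of a compact interval in $(0,\infty)$, with an arbitrarily small error at each step. The period has to be long, and no bound is imposed on the amplitude. We obtain currents with arbitrarily many trapping regions and currents with chaotic response. If the direction of the field also varies, there are currents with arbitrarily many harmonic responses and with subharmonics of every order. Each of these phenomena occurs for an open set of currents.
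\end{abstract}
\maketitle

\section{Introduction}
Heating a ferromagnet above its Curie temperature erases what was recorded on it. The Landau-Lifshitz-Bloch (LLB) equation of Garanin \cite{Ga} reflects this fact. Above the Curie temperature its free energy is strictly convex, so in a static applied field all solutions tend to the same equilibrium. This paper examines whether the loss of memory survives when the field is periodic in time.

Let $\Omega\subset\R^n$, $n=2,3$, be a smooth bounded connected domain with outward normal $\eta$. We use the model of Patnaik and Sakthivel \cite{PS}, in which the physical constants equal one and the applied field comes from $N$ fixed coils:
\begin{equation}\label{LLB}
\begin{cases}
m_t=F(m)+m\times u+u & \text{in }\Omega\times(0,\infty),\\
\partial_\eta m=0 & \text{on }\partial\Omega\times(0,\infty),
\end{cases}
\qquad u(x,t)=\sum_{k=1}^NU_k(t)B_k(x).
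\end{equation}
Here $m$ takes values in $\R^3$,
$$F(m)=\Delta m+m\times\Delta m-(1+|m|^2)m,$$
$U_k$ is the current in the $k$-th coil, and $B_k\in C^\infty(\overline\Omega;\R^3)$ is its field. A coil lying outside the sample produces a \emph{magnetostatic} field, by which we mean $\operatorname{div}B_k=0$ and $\operatorname{curl}B_k=0$ in $\Omega$. For $n=2$ the field is regarded as independent of $x_3$.

Without the two vector products, \eqref{LLB} is a contraction in $L^2$ for every current. Each vector product is pointwise orthogonal to $m$, so neither contributes to the balance law for $|m|^2$. One might therefore expect every periodic current to produce a single periodic response that attracts all solutions. Our question is the following.
\begin{quote}
\emph{For which coils $B_1,\dots,B_N$ does the magnetization forget its initial state under every periodic current?}
\end{quote}

{\bf A short survey of earlier work.} Weak solutions of the LLB equation were constructed by Le \cite{Le}. Hamdache and Hamroun \cite{HH} proved the existence of time-periodic and stationary solutions, which is the closest work on the present problem. The paper \cite{PS} constructs strong and regular solutions of \eqref{LLB} and studies the optimal currents on a finite time interval. Small perturbations of uniform equilibria in a fuller LLB model are treated in \cite{So}. Controllability results for the Landau-Lifshitz-Gilbert equation can be found in \cite{BHM,JT}. In physics, instabilities of driven ferromagnets below the Curie temperature go back to Suhl \cite{Su}. We know of no earlier proof that periodic responses of \eqref{LLB} can be non-unique, or that its dynamics can be chaotic. Complicated dynamics have been realized in parabolic equations by designing the nonlinearity, notably by Pol\'a\v cik \cite{Po}. In our setting the equation, the domain and the coil are all given, and only one scalar function of time may be chosen.

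Several ideas used below are borrowed. Generating new motions by a short pause between two large opposite pulses is the saturation method of Jurdjevic and Kupka \cite{JK} and Agrachev and Sarychev \cite{AS}. We use it in the form developed in \cite{Ne,DN}. Our realizable maps are a nonlinear version of the small-time reachable operators of \cite{BP}. Using the inhomogeneity of a field to build Fourier sums is familiar from ensemble control of the Bloch equations \cite{LK}. The amplification in section \ref{S-AMP} is related to Castaing's instability in spin-polarized fluids \cite{Ca}, where a gradient of the longitudinal magnetization feeds the transverse one. The final covering argument is the usual one for topological horseshoes \cite{KY}.

{\bf Main contributions.} We answer the question completely for magnetostatic coils: memory is always lost if and only if all the fields are uniform (Theorem \ref{T-DICH}). No genericity assumption is made on the domain or the coils, and the fields may have zeros. This follows from a universality theorem. With one analytic coil field of non-constant modulus and a sufficiently long period, any continuous interval map can be imposed approximately on the root mean square magnetization (Theorem \ref{T-UNIV}). Memory, chaos and, for non-collinear fields, subharmonics of all orders follow (Theorem \ref{T-CHAOS}).

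The proof has three main steps. First, although a coil rotates and translates the magnetization simultaneously, we show that the two actions can be separated. Second, rapidly oscillating rotations and translations turn the term $m\times\Delta m$ into an amplifier for the component of $m$ orthogonal to the field. Third, a long pause reduces the state to its spatial mean, which the amplifier restores to a size of order one. This prevents infinite-dimensional errors from accumulating over successive periods.

Section \ref{S-MAIN} states the results and proves the basic inequalities. Sections \ref{S-SCREW} and \ref{S-AMP} construct the operations that a coil can perform in short time. The periodic current is assembled in section \ref{S-PER}, and section \ref{S-DYN} derives the dynamical consequences.

\section{Main Results, Solutions and Inequalities}\label{S-MAIN}

\subsection{Main Results}
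We write $\av f$ for the mean of $f$ over $\Omega$ and $\|f\|=\av{|f|^2}^{1/2}$. Thus $\|m(t)\|$ is the root mean square magnetization. Currents are locally square integrable.

As in \cite{PS}, a \emph{strong solution} on $[0,T]$ is a function $m\in L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$ with $m_t\in L^{4/3}(0,T;L^2)$ that satisfies \eqref{LLB} almost everywhere. By \cite[Theorem 2.1]{PS}, a global strong solution exists for every initial value in $H^1$, and it is unique if $n=2$. By a \emph{solution} we mean a function in $C([0,T];L^2)$ that is a strong solution on $[t,T]$ for each $t>0$. We never assume uniqueness, so no smallness condition is needed for $n=3$.

We begin with the two elementary situations in which memory is lost.

\begin{Pro}\label{P-FORGET}
If all the fields $B_k$ are constant, or if all the currents $U_k$ are constant, then any two solutions satisfy $\|m(t)-\widetilde m(t)\|=O(e^{-t})$ as $t\to\infty$. If the fields are constant and the currents are $T$-periodic, there is exactly one $T$-periodic solution.
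\end{Pro}

In the next two theorems only one coil is used, so that $u=U(t)B(x)$. We assume that
\begin{equation}\label{H}\tag{H}
B\in C^\infty(\overline\Omega;\R^3)\text{ is real analytic in }\Omega,\text{ and }|B|\text{ is not constant.}
\end{equation}
We call $B$ \emph{collinear} if all its values are multiples of one vector. A current $U\in L^2(0,T)$ is extended $T$-periodically. For a solution $m$ and a phase $t_0\in(0,T)$ we put
$$r_j=\|m(t_0+jT)\|,\qquad j=0,1,2,\dots$$

\begin{Thm}[Universality]\label{T-UNIV}
Assume \eqref{H}. Let $0<r_-<r_+$, let $\Phi:[0,\infty)\to[r_-,r_+]$ be continuous, and let $\epsilon>0$. For every sufficiently large $T$ there are a phase $t_0$, a non-empty open set $\mathcal U\subset L^2(0,T)$ and non-empty open sets $\mathcal O_r\subset H^1(\Omega)$, $r\in[r_-,r_+]$, with the following property. If $U\in\mathcal U$, then every solution with $m(0)\in\mathcal O_r$ satisfies
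$$|r_0-r|<\epsilon\qquad\text{and}\qquad|r_{j+1}-\Phi(r_j)|<\epsilon\quad\text{for all }j\geq0.$$
\end{Thm}

\noindent This theorem is proved in section \ref{S-PER}. Since $\mathcal U$ is open, it contains trigonometric polynomials.

\begin{Thm}[Memory, chaos and subharmonics]\label{T-CHAOS}
Assume \eqref{H} and let $k\geq2$.
\begin{enumerate}[(i)]
\item Let $\pi$ be any map of $\{1,\dots,k\}$ into itself. For every sufficiently large $T$ there are a phase $t_0$ and non-empty open sets $\mathcal U\subset L^2(0,T)$ and $\mathcal O_1,\dots,\mathcal O_k\subset H^1(\Omega)$ such that, for $U\in\mathcal U$, every solution starting in $\mathcal O_d$ satisfies $|r_j-\pi^j(d)|<\frac14$ for all $j\ge0$.
\item For every sufficiently large $T$ there are a phase $t_0$ and a non-empty open set $\mathcal U\subset L^2(0,T)$ with the following property. For each $U\in\mathcal U$ and each sequence $(d_j)_{j\geq0}$ in $\{1,\dots,k\}$, some strong solution with spatially constant initial value satisfies
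\begin{equation}\label{ITIN}
|r_j-d_j|<\tfrac14\quad\text{for all }j\geq0.
\end{equation}
\item If $B$ is not collinear, the set $\mathcal U$ in (ii) can be chosen so that, for each $U\in\mathcal U$ and each sequence $(d_j)$ of period $P\geq1$, some $PT$-periodic strong solution satisfies \eqref{ITIN}.
\end{enumerate}
\end{Thm}

When $\pi$ is the identity, part (i) stores one of $k$ symbols for all time. Part (iii) gives, for a single current, at least $k$ responses of period $T$ together with subharmonics of every order.

\begin{Thm}[Classification of magnetostatic coils]\label{T-DICH}
Let $B_1,\dots,B_N\in C^\infty(\overline\Omega;\R^3)$ be magnetostatic. The following statements are equivalent.
\begin{enumerate}[(a)]
\item Every $B_k$ is constant.
\item For all bounded periodic currents, any two solutions satisfy $\|m(t)-\widetilde m(t)\|\to0$ as $t\to\infty$.
\item For every $T>0$ and all bounded $T$-periodic currents, there is exactly one $T$-periodic solution.
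\end{enumerate}
If some $B_k$ is not constant, all the conclusions of Theorems \ref{T-UNIV} and \ref{T-CHAOS} hold for that coil alone.
\end{Thm}

\noindent Proposition \ref{P-FORGET} and Theorems \ref{T-CHAOS} and \ref{T-DICH} are proved in section \ref{S-DYN}.

\begin{Rem}
Our currents contain very large pulses, during which $|m|$ is also large. We give no estimate of their amplitude, so the results concern equation \eqref{LLB} and do not provide experimental thresholds. We make no claim about short periods or about non-uniform fields of constant modulus. Such fields are never magnetostatic.
\end{Rem}

\subsection{Inequalities}
Let $W_\nu$ be the space of $\R^3$-valued combinations of the first $\nu$ Neumann eigenfunctions. It contains the constants. A \emph{Galerkin solution of order $\nu$} is a $W_\nu$-valued solution of \eqref{LLB} with the right-hand side projected orthogonally onto $W_\nu$. Galerkin solutions are unique and global, and they depend continuously on their initial values. If their initial values are bounded in $H^1$ and their orders tend to infinity, a subsequence converges in $C([0,T];L^2)$ to a strong solution \cite[subsection 3.1]{PS}.

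\begin{Lem}\label{L-APRIORI}
Every solution satisfies
\begin{equation}\label{MAX}
\|m(t)\|_{L^\infty}\leq(2t)^{-1/2}+\int_0^t\|u\|_{L^\infty}\,dt'.
\end{equation}
For solutions and Galerkin solutions, $\|m(t)\|_{H^1}$ is bounded in terms of upper bounds for $1/t$, $\|m(0)\|$ and $\|U\|_{L^2(0,t)}$.

Suppose that $U^j\to U$ in $L^2(0,T)$. Let $m^j$ be corresponding solutions, or Galerkin solutions of orders tending to infinity, whose initial values converge in $L^2$. Then a subsequence converges in $L^2$, at every time, to a solution with current $U$.
\end{Lem}
\begin{proof}
Let $K(t)$ be the right-hand side of \eqref{MAX}, and test \eqref{LLB} with $(|m|-K)_+m/|m|$. The vector products drop out. The Laplacian contributes a non-positive term, because the test function is the gradient of a convex function of $m$. Hence
$$\frac12\frac d{dt}\|(|m|-K)_+\|^2\leq\av{(-|m|^3+|u|-K')(|m|-K)_+}\leq0.$$
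Since $\|(|m|-K)_+\|\to0$ as $t\to0$, we obtain \eqref{MAX}.

It follows that $m_t\in L^2(t,T;L^2)$ for $t>0$. We may therefore test with $m$ and $-\Delta m$, which gives
\begin{equation}\label{ENERGY}
\begin{aligned}
\frac d{dt}\|m\|^2+2\|\nabla m\|^2+2\av{|m|^4}&\leq C|U|^2,\\
\frac d{dt}\|\nabla m\|^2+\|\Delta m\|^2&\leq C|U|^2(1+\|m\|^2).
\end{aligned}
\end{equation}
Galerkin solutions satisfy the same inequalities. The first one bounds $\|\nabla m\|$ at some time in $(0,t)$, and the second propagates this bound to time $t$.

On each interval $[t,T]$ with $t>0$, the last assertion follows from \eqref{ENERGY} and the Aubin-Lions-Simon lemma, as in \cite{PS}. The first inequality also bounds $m^j_t$ in $L^{4/3}(0,T;(H^3)^*)$, so the limit attains its initial value weakly. It attains it strongly because $\|m(t)\|^2\leq\|m(0)\|^2+C\int_0^t|U|^2$.
\end{proof}

The next lemma compares an arbitrary solution with a smooth function that need not satisfy the boundary condition.

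\begin{Lem}\label{L-STAB}
Let $\overline m$ be smooth on $\overline\Omega\times[0,\tau]$, and put
$$\rho=\overline m_t-F(\overline m)-\overline m\times u-u,\qquad\rho_\partial=\partial_\eta\overline m+\overline m\times\partial_\eta\overline m.$$
There is a constant $C=C(\Omega)$ such that every solution satisfies
$$\|m(\tau)-\overline m(\tau)\|\leq Ce^{C\tau\|\nabla\overline m\|_{L^\infty}^2}\Big(\|m(0)-\overline m(0)\|+\tau\|\rho\|_{L^\infty}+\tau^{3/4}\|\rho_\partial\|_{L^\infty}\Big).$$
\end{Lem}
\begin{proof}
Let $w=m-\overline m$. We have $m\times\Delta m=\sum_j\partial_j(m\times\partial_jm)$ and
$$(m\times\partial_jm-\overline m\times\partial_j\overline m)\cdot\partial_jw=(w\times\partial_j\overline m)\cdot\partial_jw.$$
The map $m\mapsto|m|^2m$ is monotone, and $(w\times u)\cdot w=0$. Testing with $w$ and using the trace inequality, we get
\begin{equation}\label{REL}
\frac12\frac d{dt}\|w\|^2+\|w\|_{H^1}^2\leq\|\nabla\overline m\|_{L^\infty}\|w\|\|w\|_{H^1}+\|\rho\|_{L^\infty}\|w\|+C\|\rho_\partial\|_{L^\infty}\|w\|^{1/2}\|w\|_{H^1}^{1/2},
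\end{equation}
where $\|w\|_{H^1}^2=\|w\|^2+\|\nabla w\|^2$. By Young's inequality,
$$\frac d{dt}\|w\|^2\leq C\big(\|\nabla\overline m\|_{L^\infty}^2+\tau^{-1}\big)\|w\|^2+C\tau\|\rho\|_{L^\infty}^2+C\tau^{1/2}\|\rho_\partial\|_{L^\infty}^2.$$
Gronwall's inequality completes the proof.
\end{proof}

An interval on which the current vanishes is called a \emph{pause}. Let $\lambda_1$ be the first positive Neumann eigenvalue of $-\Delta$.

\begin{Lem}\label{L-PAUSE}
During a pause starting at time $0$, every solution satisfies $\|m(t)\|\leq e^{-t}\|m(0)\|$ and
$$\|m(t)-\av{m(t)}\|\leq e^{-(1+\lambda_1)t}\|m(0)\|,\qquad\big|e^t\av{m(t)}-\av{m(0)}\big|\leq\tfrac12\|m(0)\|^2.$$
\end{Lem}
\begin{proof}
Testing with $m$ gives $\frac d{dt}(e^{2t}\|m\|^2)+2e^{2t}\av{|m|^4}\leq0$, and the first bound follows. For the second, test with $m-\av m$ and use $\av{m\times\Delta m}=0$, the monotonicity of the cubic term and Poincar\'e's inequality. Finally, $\frac d{dt}(e^t\av m)=-e^t\av{|m|^2m}$, and
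$$\int e^t\av{|m|^3}\,dt\leq\Big(\int\|m\|^2dt\Big)^{1/2}\Big(\int e^{2t}\av{|m|^4}\,dt\Big)^{1/2}\leq\tfrac12\|m(0)\|^2.\qedhere$$
\end{proof}

\section{Screw Motions Generated by One Coil}\label{S-SCREW}
In sections \ref{S-SCREW} to \ref{S-PER} we assume \eqref{H}. Put
$$b=|B|,\qquad\ee=B/b,\qquad g=|\nabla b|^2,\qquad\Omega_*=\{x\in\Omega:\nabla|B|^2(x)\neq0\}.$$
The functions $b$, $\ee$ and $g$ are smooth and bounded on $\{x\in\overline\Omega:b>0\}$. By analyticity the open set $\Omega_*$ has full measure, and $b,g>0$ on it.

We split a vector field as $v=\mu\ee+\psi$, where $\psi=\Pi v=v-(v\cdot\ee)\ee$, and write $v=(\mu,\psi)$. Fields with $\mu=0$ are called \emph{transverse}. Complex numbers act on them by $i\psi=\ee\times\psi$. In this notation $v\times B+B=(b,-ib\psi)$.

\subsection{Realizable Maps}

\begin{Def}
Let $\K\subset L^2$. A map $\Psi:\K\to L^2$ is \emph{realizable on $\K$} if for every tolerance $\epsilon>0$ there are $\delta>0$, a time $\tau<\epsilon$ and a piecewise constant current on $[0,\tau]$ such that, for every $v\in\K$ and every solution,
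$$\|m(0)-v\|<\delta\quad\Longrightarrow\quad\|m(\tau)-\Psi(v)\|<\epsilon.$$
A set is \emph{admissible} if it is bounded in $L^\infty$ and relatively compact in $L^2$. A map is \emph{realizable} if it is realizable on every admissible set.
\end{Def}

The same current must serve for all $v\in\K$. We use three rules repeatedly.
\begin{enumerate}[(R1)]
\item If $\Psi_1$ is realizable on $\K$ and $\Psi_2$ is realizable on $\Psi_1(\K)$, then $\Psi_2\circ\Psi_1$ is realizable on $\K$. To see this, choose the current for $\Psi_2$ first.
\item If maps realizable on $\K$ converge in $L^2$, uniformly on $\K$, then their limit is realizable on $\K$.
\item By Lemma \ref{L-APRIORI}, the states reached from a bounded subset of $L^2$ after pauses of length at least $\tau_0>0$ form an admissible set. Any realizable map can therefore be applied after a pause, with any tolerance.
\end{enumerate}

For real measurable functions $\theta$ and $h$, with $h$ bounded, define the \emph{screw motion}
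$$\Sigma_{\theta,h}(\mu,\psi)=(\mu+h,e^{-i\theta}\psi).$$
These maps are commuting isometries of $L^2$, and they preserve admissible sets. Let $V$ be the set of pairs $(\theta,h)$ such that $\Sigma_{s\theta,sh}$ is realizable for every $s\in\R$. By (R1), $V$ is a vector space. By (R2), it is closed under convergence of $\theta$ almost everywhere together with uniform convergence of $h$.

Let $V_1\subset V$ consist of the pairs for which $\theta\in C^\infty(\Omega_*)$ and $h$ is an odd polynomial in $b$. For such $h$, the field $h\ee$ is a polynomial in $B$, so it is smooth on $\overline\Omega$.

\begin{Lem}\label{L-CUBIC}
We have $(b,b)\in V_1$. If $(\theta_j,h_j)\in V_1$ for $j=1,2,3$, then
\begin{equation}\label{TRI}
\Big(-\tfrac13\big(h_1\nabla\theta_2\cdot\nabla\theta_3+h_2\nabla\theta_3\cdot\nabla\theta_1+h_3\nabla\theta_1\cdot\nabla\theta_2\big),\ h_1h_2h_3\Big)\in V_1.
\end{equation}
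\end{Lem}
\begin{proof}
Let $v\in C_c^\infty(\Omega_*)$. Apply the current $s/\tau$ on $[0,\tau]$, and take $\overline m(t)=\Sigma_{stb/\tau,\,stb/\tau}v$. Then $\rho=-F(\overline m)$, $\rho_\partial$ and $\nabla\overline m$ are bounded independently of $\tau$. For small $\tau$, Lemma \ref{L-STAB} gives
$$\|m(\tau)-\Sigma_{sb,sb}v\|\leq C\|m(0)-v\|+o(1)\qquad(\tau\to0),$$
with $C$ independent of $v$. An admissible set can be covered by finitely many arbitrarily small balls centred at such fields $v$. Hence $(b,b)\in V_1$.

By polarization, \eqref{TRI} follows once we show that $(\theta,h)\in V_1$ implies $(h|\nabla\theta|^2,-h^3)\in V$. Write $v_\sigma=\Sigma_{\sigma h|\nabla\theta|^2,-\sigma h^3}v$. Fix $\sigma\neq0$, let $s$ have the sign of $\sigma$, and put
$$\tau=\sigma s^{-3},\qquad\overline m(t)=\Sigma_{s\theta,sh}\,v_{s^3t}\quad(0\leq t\leq\tau).$$
This function is smooth on $\overline\Omega\times[0,\tau]$. As $|s|\to\infty$ we have, uniformly,
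$$\overline m=sh\ee+O(1),\qquad\nabla\overline m=O(|s|),\qquad\Delta\overline m=-s^2|\nabla\theta|^2\Pi\overline m+O(|s|).$$
It follows that
$$F(\overline m)=-s^3\big(h|\nabla\theta|^2\,i\Pi\overline m+h^3\ee\big)+O(s^2)=\overline m_t+O(s^2),\qquad\rho_\partial=O(s^2).$$
Both $\tau s^2$ and $\tau^{3/4}s^2$ tend to zero. So for a pause of length $\tau$ and large $|s|$, Lemma \ref{L-STAB} yields
$$\|m(\tau)-\Sigma_{s\theta,sh}v_\sigma\|\leq C\|m(0)-\Sigma_{s\theta,sh}v\|+o(1),$$
again with $C$ independent of $v$. We realize the isometry $\Sigma_{s\theta,sh}$ before this pause and, by (R3), its inverse after it. Choosing first the finite covering, then $s$, and then the tolerances of the two screw motions, we see that $v\mapsto v_\sigma$ is realizable.
\end{proof}

\subsection{Separation of Rotations and Translations}

\begin{Pro}\label{P-SEP}
If $\vartheta\in C((0,\infty)^2)$ and $h\in C_c(0,\infty)$, then $(\vartheta(b,g),h(b))\in V$.
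\end{Pro}
\begin{proof}
Let $V_0=\{\theta\in C^\infty(\Omega_*):(\theta,0)\in V\}$.

\noindent\underline{\textit{Step I}}: \emph{some $\theta\in V_0$ has $\nabla\theta\neq0$ almost everywhere.}

Let $V_2\subset V_1$ be the smallest vector space that contains $(b,b)$ and is closed under \eqref{TRI}. Every odd polynomial in $b$ occurs as a second component in $V_2$. By induction, each first component is an odd integer power of $b$ times a function analytic in $\Omega$. Its gradient therefore vanishes either identically on $\Omega_*$ or only on a null set. So it suffices to find $(\theta,0)\in V_2$ with $\nabla\theta\not\equiv0$.

Suppose that there is none. Then the rule $Lh=\nabla\theta$ for $(\theta,h(b))\in V_2$ defines a linear map $L$ on odd polynomials $h(X)$. It satisfies $LX=\nabla b$ and
\begin{equation}\label{LID}
3L(h_1h_2h_3)=-\nabla\big(h_1(b)\,Lh_2\cdot Lh_3+h_2(b)\,Lh_3\cdot Lh_1+h_3(b)\,Lh_1\cdot Lh_2\big).
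\end{equation}
Let $\mathcal P$ be the space of odd polynomials divisible by $X^3$. At any positive point, every finite jet is attained by an element of $\mathcal P$.

Let $x\in\Omega_*$, and suppose that $h\in\mathcal P$ has a zero of order at least six at $b(x)$. Then $h$ is divisible by $[X(X^2-b(x)^2)^2]^3$. It is thus a product of three odd polynomials, each with a zero of order at least two at $b(x)$, and \eqref{LID} gives $Lh(x)=0$. Consequently
$$Lh=\sum_{j=0}^5c_j\,h^{(j)}(b)\quad\text{on }\Omega_*\qquad(h\in\mathcal P)$$
for some vector fields $c_j$. These are smooth, because the $5$-jets of $X^3,X^5,\dots,X^{13}$ form a basis at each positive point.

Suppose that some $c_j$ is not identically zero. Let $J$ be the largest such index, and choose $x$ with $c_J(x)\neq0$. Consider at $x$ the identity
$$L(h^3)=-\nabla\big(h(b)|Lh|^2\big),\qquad h\in\mathcal P.$$
The left-hand side depends only on the $J$-jet of $h$ at $b(x)$. On the right-hand side, the coefficient of $h^{(J+1)}(b)$ is $-2h(b)(Lh\cdot c_J)\nabla b$ if $J\geq1$, and $-3h(b)^2|c_0|^2\nabla b$ if $J=0$. This coefficient is non-zero for a suitable $J$-jet, which is a contradiction.

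Hence $L=0$ on $\mathcal P$. Taking $h_1=h_2=X$ and $h_3=h\in\mathcal P$ in \eqref{LID}, we get $\nabla(h(b)g)=0$. This fails at $x\in\Omega_*$ when $h(b(x))=0$ and $h'(b(x))\neq0$. Step I is proved.

\noindent\underline{\textit{Step II}}: \emph{all continuous functions of $(b,g)$ are rotation angles.}

Let $W$ be the space of $w\in C^\infty(\Omega_*)$ such that $f(b)w\in V_0$ for every $f\in C^\infty(0,\infty)$. A smooth function that is an almost everywhere limit of elements of $W$ belongs to $W$. Every such $f$ is a pointwise limit of odd polynomials on $(0,\infty)$. With $D=b\nabla b\cdot\nabla$, formula \eqref{TRI} therefore gives
$$\nabla\theta_1\cdot\nabla\theta_2\in W\quad\text{and}\quad D\theta_1\in V_0\qquad(\theta_1,\theta_2\in V_0).$$
For $w_1,w_2\in W$, the functions $C_j=w_j\cos\ell b$ and $S_j=w_j\sin\ell b$ lie in $V_0$. As $\ell\to\infty$ we have, pointwise,
\begin{align*}
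\ell^{-2}(\nabla C_1\cdot\nabla C_2+\nabla S_1\cdot\nabla S_2)&\to gw_1w_2,\\
\ell^{-3}(\nabla DS_1\cdot\nabla C_2-\nabla DC_1\cdot\nabla S_2)&\to bg^2w_1w_2.
\end{align*}
Thus $gw_1w_2\in W$ and $g^2w_1w_2\in W$.

Take $w=|\nabla\theta|^2\in W$, with $\theta$ from Step I. By induction, $(gw)^j\in W$ for all $j\geq2$. We have $gw>0$ almost everywhere, and $1$ is a pointwise limit on $(0,\infty)$ of polynomials divisible by $X^2$. Hence $1\in W$, and then $g^j\in W$ for all $j\geq0$. Polynomial approximation now gives $(\vartheta(b,g),0)\in V$.

\noindent\underline{\textit{Step III}}: \emph{translations.}

By Step II, $(0,b)=(b,b)-(b,0)\in V_1$. Formula \eqref{TRI} gives $(0,h(b))\in V$ for all odd polynomials $h$. These approximate any $h\in C_c(0,\infty)$ uniformly on $[0,\max b]$.
\end{proof}

\section{Amplification and Nonlinear Maps}\label{S-AMP}

\subsection{The Cell Problem}
Let $\T=\R/2\pi\mathbb Z$, and let $\av{\cdot}_\T$ denote the mean over $\T$. States that oscillate rapidly across the level sets of $b$ are governed by
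\begin{equation}\label{CELL}
M_\sigma=M_{yy}+M\times M_{yy},\qquad y\in\T.
\end{equation}
Smooth solutions conserve $\av M_\T$. With norms taken over $\T$, they satisfy
\begin{gather*}
\frac12\frac d{d\sigma}\|M_y\|_{L^2}^2=-\|M_{yy}\|_{L^2}^2,\\
\frac d{d\sigma}\|M_{yy}\|_{L^2}^2+\|M_{yyy}\|_{L^2}^2\leq\|M_y\|_{L^\infty}^2\|M_{yy}\|_{L^2}^2.
\end{gather*}
The first identity shows that $\|M_y(\sigma)\|_{L^2}\leq e^{-\sigma}\|M_y(0)\|_{L^2}$, and it bounds $\int_0^\infty\|M_y\|_{L^\infty}^2d\sigma$. The second inequality then bounds $M$ in $H^2(\T)$ for all time, in terms of the initial $H^2$ norm. By the standard local theory of strongly parabolic systems, smooth data thus have global smooth solutions, which depend smoothly on parameters.

\begin{Lem}\label{L-CELL}
Let $M_0\in C^\infty(\overline\Omega\times\T;\R^3)$ vanish where $b\leq b_0$, for some $b_0>0$, and suppose that $\|M_0(x,\cdot)\|_{H^2(\T)}\leq K$ for all $x$. Let $M(\sigma,x,\cdot)$ solve \eqref{CELL} with initial value $M_0(x,\cdot)$, and fix $\sigma>0$. For large $\ell$ and a pause of length $\sigma\ell^{-2}$, every solution satisfies
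\begin{equation}\label{CELL1}
\|m(\sigma\ell^{-2})-M(\sigma g,\cdot,\ell b)\|\leq C(K,\sigma)\|m(0)-M_0(\cdot,\ell b)\|+O(\ell^{-1/2}).
\end{equation}
The estimate is uniform when $b_0$ is fixed and $M_0$ ranges over a bounded subset of $C^\infty$. Moreover, for every $\ell$,
\begin{equation}\label{CELL2}
\|M(\sigma g,\cdot,\ell b)-\av{M_0}_\T\|\leq CK\|e^{-\sigma g}\|,
\end{equation}
and the right-hand side tends to zero as $\sigma\to\infty$.
\end{Lem}
\begin{proof}
Put $\overline m(x,t)=M(\ell^2tg(x),x,\ell b(x))$ for $0\leq t\leq\sigma\ell^{-2}$. This function is smooth, since it vanishes where $b\leq b_0$. We have
$$\overline m_t=\ell^2gM_\sigma,\qquad\nabla\overline m=\ell M_y\otimes\nabla b+O(1),\qquad\Delta\overline m=\ell^2gM_{yy}+O(\ell).$$
Thus $\rho$ and $\rho_\partial$ are $O(\ell)$, and $\|\nabla\overline m\|_{L^\infty}\leq C(K)\ell$ for large $\ell$. Lemma \ref{L-STAB} gives \eqref{CELL1}. Inequality \eqref{CELL2} follows from the decay of $M_y$ and the conservation of the mean. Its right-hand side tends to zero because $g>0$ almost everywhere.
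\end{proof}

\subsection{Amplification of the Transverse Component}
The main point of the next result is that $|z|$ may exceed one.

\begin{Pro}\label{P-AMP}
Let $z:(0,\infty)\to\mathbb C$ and $a:(0,\infty)\to[0,\infty)$ be bounded and continuous. Then the map
$$(\mu,\psi)\mapsto\big(\mu,\ z(b)e^{-ia(b)\mu}\psi\big)$$
is realizable.
\end{Pro}
\begin{proof}
Let $\alpha=\alpha(b,g)$ and $\beta=\beta(b)$ be given by real functions in $C_c^\infty((0,\infty)^2)$ and $C_c^\infty(0,\infty)$. Put $\Sigma^y=\Sigma_{\alpha\sin y,\,\beta\sin y}$. By Proposition \ref{P-SEP}, the screw motion obtained by substituting $y=\ell b(x)$ is realizable, and so is its inverse.

For a field $v$, let $M$ solve \eqref{CELL} with $M_0(x,y)=(\Sigma^yv)(x)$, and define the pointwise map
$$(\mathcal T_\sigma v)(x)=\av{(\Sigma^y)^{-1}M(\sigma g(x),x,y)}_\T.$$
We claim that $\mathcal T_\sigma$ is realizable. Let $\K$ be admissible, with $|v|\leq R$ on $\K$, and let $\epsilon>0$. We perform four operations in turn: the screw motion $\Sigma^{\ell b}$, a pause of length $\sigma\ell^{-2}$, the inverse screw motion, and a pause of length $\sigma'\ell^{-2}$.

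For $v\in C_c^\infty(\Omega_*)$ with $|v|\leq R$, apply Lemma \ref{L-CELL} to both pauses. The initial profile for the second pause is $(\Sigma^y)^{-1}M(\sigma g(x),x,y)$. The $H^2(\T)$ norms of both profiles are bounded independently of $v$. We can therefore fix $\sigma'$, independently of $v$, so that the bound \eqref{CELL2} for the second pause is less than $\epsilon/2$. For large $\ell$, the final state then differs from $\mathcal T_\sigma v$ by at most
$$C_1\big(\|m(0)-v\|+\epsilon_1\big)+\epsilon/2+O(\ell^{-1/2}).$$
Here $\epsilon_1$ bounds the errors made in the two screw motions, and $C_1$ is independent of $v$ and $\ell$. The map $\mathcal T_\sigma$ is Lipschitz in $L^2$ on $\{|v|\leq R\}$. We cover $\K$ by finitely many small balls centred at such fields $v$, then choose $\ell$, and finally choose $\epsilon_1$. This proves the claim.

We next expand $\mathcal T_\sigma$ in $\sigma$. Write $\theta=\alpha\sin y$ and $h=\beta\sin y$, and let primes denote derivatives in $y$. For $M_0=(\mu+h,e^{-i\theta}\psi)$, the field $M_0''+M_0\times M_0''$ has longitudinal component $h''-|\psi|^2\theta''$, whose mean is zero. Its transverse component is
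$$\big[(1+i\mu+ih)(-i\theta''-\theta'^2)-ih''\big]e^{-i\theta}\psi.$$
The mean of the bracket is $-\frac12(\alpha\beta+\alpha^2+i\alpha^2\mu)$. Hence, uniformly in $x$ and for bounded $v$,
$$\mathcal T_\sigma(\mu,\psi)=\Big(\mu,\ \psi-\frac\sigma2g(\alpha\beta+\alpha^2+i\alpha^2\mu)\psi\Big)+O(\sigma^2).$$
By the convergence of Euler's scheme, $(\mathcal T_{2/j})^j$ tends uniformly, for bounded $v$, to
\begin{equation}\label{FLOW}
(\mu,\psi)\mapsto\big(\mu,\ e^{-g(\alpha\beta+\alpha^2+i\alpha^2\mu)}\psi\big).
\end{equation}
This map is realizable by (R1) and (R2).

Let $\lambda=\lambda(b,g)$ be given by a real function in $C_c^\infty((0,\infty)^2)$. Choose $\chi\in C_c^\infty(0,\infty)$ with $\chi(b)\lambda=\lambda$. Take $\alpha=-\lambda/(jg)$ and $\beta=j\chi(b)$ in \eqref{FLOW}, and let $j\to\infty$. This realizes $(\mu,\psi)\mapsto(\mu,e^\lambda\psi)$. Combining these dilations with the case $\beta=0$ of \eqref{FLOW} and with Proposition \ref{P-SEP}, we realize
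$$(\mu,\psi)\mapsto\big(\mu,\ e^{\lambda-i\vartheta(b,g)}e^{-ig\alpha^2\mu}\psi\big).$$
A continuous complex function of one real variable is a locally uniform limit of smooth functions without zeros. So $z(b)$ and $a(b)$ are bounded almost everywhere limits of functions of the forms $e^{\lambda-i\vartheta}$ and $g\alpha^2$. Rule (R2) completes the proof.
\end{proof}

\subsection{Arbitrary Functions of the Modulus}
We call a set of fields \emph{smooth} if it is bounded in every $C^j(\overline\Omega)$ and all its elements vanish where $b\leq b_0$, for some $b_0>0$.

\begin{Lem}\label{L-SHEAR}
For every $\sigma\in\R$, the map $(\mu,\psi)\mapsto(\mu-\sigma|\psi|^2,\psi)$ is realizable on every smooth set.
\end{Lem}
\begin{proof}
We may assume that $\sigma\neq0$. Choose $\chi\in C_c^\infty(0,\infty)$ equal to one on $[b_0,\max b]$, and let $s$ have the sign of $\sigma$, with $|s|\geq1$. By Propositions \ref{P-SEP} and \ref{P-AMP}, the map
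$$A_s(\mu,\psi)=(\mu+s\chi(b),s\psi)$$
and its inverse are realizable. The inverse is $1$-Lipschitz in $L^2$.

Put $\Xi=\chi(b)\ee+\psi$, so that $A_s(\mu,\psi)=s\Xi+\mu\ee$. For a pause of length $\tau=\sigma s^{-3}$, use the comparison function
$$\overline m(t)=s\Xi+\mu\ee-s^3t|\Xi|^2\Xi.$$
Uniformly on the smooth set, $\nabla\overline m=O(|s|)$, while $\rho$ and $\rho_\partial$ are $O(s^2)$. Lemma \ref{L-STAB} gives
$$\|m(\tau)-\overline m(\tau)\|\leq C\|m(0)-\overline m(0)\|+O(|s|^{-1/4}).$$
Furthermore,
$$A_s^{-1}\overline m(\tau)=\big(\mu-\sigma\chi(b)^3-\sigma|\psi|^2,\ \psi\big)+O(|s|^{-1}).$$
We apply $A_s$, the pause, $A_s^{-1}$ and the translation by $\sigma\chi(b)^3\ee$, in this order, with $|s|$ large.
\end{proof}

For a continuous function $\phi:[0,\infty)\to\R$ with $\phi(0)=0$, put $\Psi_\phi(\psi)=\phi(|\psi|)\psi/|\psi|$, with value zero where $\psi=0$.

\begin{Pro}\label{P-MOD}
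Let $\K$ be an admissible set of transverse fields such that $\chi(b)\K$ is smooth for every $\chi\in C_c^\infty(0,\infty)$. Then every map $\Psi_\phi$ is realizable on $\K$.
\end{Pro}
\begin{proof}
Suppose first that $\K$ is smooth. Let $z\in C^\infty(\T;\mathbb C)$ and $a\in C^\infty(\T;[0,\infty))$. We apply Lemma \ref{L-SHEAR} with $\sigma=-1$, then Proposition \ref{P-AMP}, and then Lemma \ref{L-SHEAR} with $\sigma=1$. For each $\ell$, this realizes on $\K$ the map
$$\psi\mapsto z(\ell b)e^{-ia(\ell b)|\psi|^2}\psi.$$
We add a pause of length $\sigma'\ell^{-2}$, choosing first $\sigma'$ and then $\ell$ large. By Lemma \ref{L-CELL}, the map $\psi\mapsto\Gamma(|\psi|^2)\psi$ is realizable on $\K$, where
$$\Gamma(\xi)=\av{z\,e^{-ia\xi}}_\T.$$
Letting $z$ and $a$ approach step functions, we obtain all finite sums $\Gamma(\xi)=\sum z_je^{-ia_j\xi}$ with $a_j\geq0$. These form an algebra, and $i(e^{-ia\xi}-1)/a\to\xi$ locally uniformly as $a\downarrow0$. So every polynomial $\Gamma$ is allowed, and hence every odd polynomial $\phi$. The Weierstrass theorem and (R2) give all continuous $\phi$ with $\phi(0)=0$.

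For general $\K$, we first multiply by $\chi(b)$, using Proposition \ref{P-AMP}. As $\chi\uparrow1$, the fields $\Psi_\phi(\chi(b)\psi)$ converge to $\Psi_\phi(\psi)$ in $L^2$, uniformly on $\K$.
\end{proof}

\section{Construction of the Periodic Current}\label{S-PER}

\subsection{Reduction to the Spatial Mean}
For a constant vector $c\in\R^3$, put $v_\phi(c)=\Psi_\phi(\Pi c)$. The map $c\mapsto v_\phi(c)$ is continuous into $L^\infty$. We call $\phi_0$ a \emph{readout function} if it is an increasing bijection of $[0,\infty)$ of the form $\phi_0(\xi)=\xi\Gamma_0(\xi^2)$ with $\Gamma_0\in C^\infty([0,\infty))$.

\begin{Lem}\label{L-STAGE}
Let $\phi$ be continuous with $\phi(0)=0$, let $\phi_0$ be a readout function, and let $R,\epsilon>0$. For every sufficiently small $\kappa>0$, and then for every sufficiently large $T$, there are a piecewise constant current on $[0,T]$ and a time $t_0\in(0,T)$ with the following property. Every solution with $\|m(0)\|\leq\kappa R$ satisfies, with $c=\av{m(0)}/\kappa$,
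$$\|m(t_0)-v_{\phi_0}(c)\|<\epsilon,\qquad\|\kappa^{-1}m(T)-v_\phi(c)\|<\epsilon.$$
\end{Lem}
\begin{proof}
The current starts with a pause of length $t\in[T-\tau_*,T]$, where $\tau_*\in(0,1)$. Put $\widehat c=\kappa^{-1}e^T\av{m(t)}$. By Lemma \ref{L-PAUSE},
$$|\widehat c-c|\leq(e^{\tau_*}-1)R+\tfrac12e^{\tau_*}\kappa R^2.$$
Fix $\tau_*$ and $\kappa$ so small that $|\widehat c|\leq R+1$ and that replacing $c$ by $\widehat c$ changes $v_\phi$ and $v_{\phi_0}$ by less than $\epsilon/2$. This choice does not depend on $T$.

Proposition \ref{P-MOD}, applied with $\phi_0$ and with $\kappa\,\phi\circ\phi_0^{-1}$, realizes the two maps
$$\Pi\widehat c\mapsto v_{\phi_0}(\widehat c)\mapsto\kappa v_\phi(\widehat c)\qquad(|\widehat c|\leq R+1).$$
Choose currents for them, each of duration less than $\tau_*/3$, and a number $\delta>0$ with the following property. Every solution starting within $\delta$ of $\Pi\widehat c$ is within $\epsilon/2$ of $v_{\phi_0}(\widehat c)$ after the first current, and within $\kappa\epsilon/2$ of $\kappa v_\phi(\widehat c)$ after the second. These choices do not depend on $T$ either.

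Let $A(\mu,\psi)=(\mu,\kappa^{-1}e^T\psi)$. By Lemma \ref{L-PAUSE},
$$\|Am(t)-\Pi\widehat c\|\leq\kappa Re^{-t}+Re^{\tau_*-\lambda_1t}<\delta/2$$
for all large $T$. Fix such a $T$. By (R3), the possible states $m(t)$ with $t\in[T-\tau_*,T]$ form an admissible set. Proposition \ref{P-AMP} realizes $A$ on this set, with error less than $\delta/2$ and duration less than $\tau_*/3$.

We concatenate the pause, the current for $A$ and the two currents chosen above. Finally, we choose $t$ so that the total duration is $T$.
\end{proof}

\subsection{The Reduced Map}
If $B$ is not collinear, let $\E=\R^3$. If $B$ is collinear, let $\E$ be the plane orthogonal to its values. Let $\mathbb S$ be the unit sphere of $\E$. We regard $\E$ as a space of constant fields in $L^2$. In both cases $\Pi c$ depends only on the orthogonal projection of $c$ onto $\E$, and $\av{v_\phi(c)}\in\E$.

For $\omega\in\mathbb S$, the analytic function $\omega\times B$ is not identically zero. Hence $\Pi\omega\neq0$ almost everywhere. By compactness and Dini's theorem,
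\begin{equation}\label{DINI}
\gamma:=\min_{\omega\in\mathbb S}\av{|\Pi\omega|}\in(0,1],\qquad\sup_{\omega\in\mathbb S}\big\|1-|\Pi\omega|^{1/q}\big\|\to0\quad\text{as }q\to\infty.
\end{equation}
Let $\Phi$ be as in Theorem \ref{T-UNIV}, and put $I=[r_-/2,2r_+]$. We encode a number $r\in I$ by a vector of length $r^q$. For large $q$, the bounded factors produced by spatial averaging then have little effect on $r$.

\begin{Lem}\label{L-CODE}
For every $\epsilon>0$ there are $q\geq1$, a readout function $\phi_0$ and continuous functions $\phi_1,\phi_2$ vanishing at zero with the following properties. Put $f_j(c)=\av{v_{\phi_j}(c)}$ for $j=1,2$, and $f=f_2\circ f_1$. Then $f$ maps $\E\setminus\{0\}$ into itself and is homotopic there to the identity. Moreover, for $r\in I$ and $\omega\in\mathbb S$,
$$\big|\,\|v_{\phi_0}(r^q\omega)\|-r\,\big|<\epsilon,\qquad\big|\,|f(r^q\omega)|^{1/q}-\Phi(r)\,\big|<\epsilon.$$
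\end{Lem}
\begin{proof}
Let $\widetilde\Phi(r)=\min\{1,4r/r_-\}\Phi(r)$. For $p,q\geq1$ and $\zeta>0$, take
$$\phi_0(\xi)=\xi(\zeta+\xi^2)^{(1-q)/(2q)},\qquad\phi_1(\xi)=\xi^p,\qquad\phi_2(\xi)=\widetilde\Phi\big(\xi^{1/(pq)}\big)^q.$$
The function $\phi_0$ is a readout function, and it tends to $\xi^{1/q}$ locally uniformly as $\zeta\to0$. By \eqref{DINI}, the first inequality holds if $q$ is large and then $\zeta$ is small.

For $c\in\E\setminus\{0\}$ we have $f_j(c)\cdot c=\av{\phi_j(|\Pi c|)|\Pi c|}>0$. So each $f_j$ is joined to the identity by a linear homotopy in $\E\setminus\{0\}$.

Let $c=r^q\omega$. Jensen's inequality gives $\gamma^{p+1}|c|^p\leq|f_1(c)|\leq|c|^p$. Hence
$$f_1(c)=\widetilde r^{\,pq}\,\widetilde\omega\qquad\text{with }\widetilde\omega\in\mathbb S\text{ and }\gamma^{2/q}r\leq\widetilde r\leq r.$$
For large $q$ we have $\widetilde r\geq r_-/4$, so that $\widetilde\Phi(\widetilde r)=\Phi(\widetilde r)$. Keep $q$ fixed and let $p\to\infty$. By \eqref{DINI}, uniformly in $r$ and $\omega$,
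$$f(c)=\Big\langle\widetilde\Phi\big(\widetilde r\,|\Pi\widetilde\omega|^{1/(pq)}\big)^q\frac{\Pi\widetilde\omega}{|\Pi\widetilde\omega|}\Big\rangle=\Phi(\widetilde r)^q\Big\langle\frac{\Pi\widetilde\omega}{|\Pi\widetilde\omega|}\Big\rangle+o(1).$$
The last mean has length at most one, and its scalar product with $\widetilde\omega$ is at least $\gamma$. Thus
$$\gamma^{1/q}\Phi(\widetilde r)-o(1)\leq|f(c)|^{1/q}\leq\Phi(\widetilde r)+o(1).$$
The second inequality follows on choosing first $q$ and then $p$ large.
\end{proof}

\subsection{The Period Map}
For positive constants $\kappa,R,R'$, define
\begin{align*}
\mathcal D&=\{w\in H^1:\ w\perp\E\text{ in }L^2,\ \|w\|\leq R,\ \|\nabla w\|\leq R'\},\\
\mathcal A&=\{\kappa(r^q\omega+w):\ r\in I,\ \omega\in\mathbb S,\ w\in\mathcal D\}.
\end{align*}
The set $\mathcal D$ is convex. The set $\mathcal A$ is compact in $L^2$, and $(r,\omega,w)$ are continuous coordinates on it.

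\begin{Pro}\label{P-RETURN}
Let $0<\epsilon<\min\{1,r_-/2\}$, and take $q$ and $f$ from Lemma \ref{L-CODE} with $\epsilon/2$ in place of $\epsilon$. For every sufficiently large $T$ there are $\kappa,R,R'>0$, a phase $t_0$, an integer $\nu_0$ and a non-empty open set $\mathcal U\subset L^2(0,T)$ with the following property. Let $U\in\mathcal U$, and let $m$ be a solution or a Galerkin solution of order at least $\nu_0$. If $m(0)\in\mathcal A$ has coordinates $(r,\omega,w)$, then $m(T)\in\mathcal A$. Writing $(r',\omega',w')$ for the coordinates of $m(T)$, we have
\begin{equation}\label{RET}
\big|\,\|m(t_0)\|-r\,\big|<\epsilon,\qquad|r'-\Phi(r)|<\epsilon,\qquad\omega'\cdot f(r^q\omega)>0.
\end{equation}
\end{Pro}
\begin{proof}
Put $R=r_+^q+2$ and $c=r^q\omega$, and let $\epsilon'\in(0,1)$. Suppose that $m(0)=\kappa(c+w)$ with $w\perp\E$ and $\|w\|\leq R$. Then $\Pi\av w=0$.

We apply Lemma \ref{L-STAGE} on $[0,T/2]$ with $\phi_1$, and on $[T/2,T]$ with $\phi_2$, using the same small $\kappa$. The radii are $(2r_+)^q+R$ in the first application and $(2r_+)^{pq}+1$ in the second. The accuracy in the first application is chosen according to the modulus of continuity of $v_{\phi_2}$. For every large $T$ we obtain a current $U_0$ and a phase $t_0$ such that every such solution satisfies
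\begin{equation}\label{TWO}
\|m(t_0)-v_{\phi_0}(c)\|<\epsilon',\qquad\|\kappa^{-1}m(T)-v_{\phi_2}(f_1(c))\|<\epsilon'.
\end{equation}

By Lemma \ref{L-APRIORI}, we can choose $R'$ so that $\|\nabla m(T)\|\leq\kappa R'$ for all solutions and Galerkin solutions with $\|m(0)\|\leq\kappa((2r_+)^q+R)$ and $\|U-U_0\|_{L^2}\leq1$. This determines $\mathcal A$.

The inequalities \eqref{TWO} remain true for initial values in $\mathcal A$, for currents in a small ball $\mathcal U$ around $U_0$, and for Galerkin solutions of large order. Otherwise, the compactness of $\mathcal A$ and Lemma \ref{L-APRIORI} would give a solution with current $U_0$ that violates \eqref{TWO}.

The field $v_{\phi_2}(f_1(c))$ has norm at most $r_+^q$, and its orthogonal projection onto $\E$ is $f(c)$. Hence $\|w'\|\leq R$ and $|(r')^q\omega'-f(c)|<\epsilon'$. Since $|f(c)|$ is bounded away from zero, Lemma \ref{L-CODE} gives \eqref{RET} if $\epsilon'$ was chosen small enough. In particular $r'\in I$, so $m(T)\in\mathcal A$.
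\end{proof}

\begin{proof}[Proof of Theorem \ref{T-UNIV}]
Apply Proposition \ref{P-RETURN} with a small $\epsilon_1$ in place of $\epsilon$. Let $\mathcal O_r$ be the interior in $H^1$ of the set of points of $\mathcal A$ whose first coordinate differs from $r$ by less than $\epsilon_1$. It contains the constant fields $\kappa r^q\omega$, $\omega\in\mathbb S$.

A solution starting in $\mathcal O_r$ satisfies $m(jT)\in\mathcal A$ for all $j$. Let $\widehat r_j$ be the first coordinate of $m(jT)$. By \eqref{RET}, we have $|r_j-\widehat r_j|<\epsilon_1$ and $|\widehat r_{j+1}-\Phi(\widehat r_j)|<\epsilon_1$. Therefore
$$|r_0-r|<2\epsilon_1,\qquad|r_{j+1}-\Phi(r_j)|<2\epsilon_1+|\Phi(\widehat r_j)-\Phi(r_j)|.$$
Since $\Phi$ is uniformly continuous on $[0,2r_++1]$, both bounds are less than $\epsilon$ for small $\epsilon_1$.
\end{proof}

\section{Chaos, Subharmonics and the Classification of Coils}\label{S-DYN}

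\subsection{Memory, Chaos and Subharmonics}
\begin{proof}[Proof of Theorem \ref{T-CHAOS}]
\textbf{Part (i).} Choose a continuous $\Phi:[0,\infty)\to[1,k]$ that equals $\pi(d)$ on $[d-\frac14,d+\frac14]$ for each $d$. Apply Theorem \ref{T-UNIV} with $\epsilon=\frac14$, and use induction on $j$.

\noindent\textbf{Part (ii).} Let $I_d=[d-\frac18,d+\frac18]$. Choose a continuous $\Phi:[0,\infty)\to[\frac12,k+1]$ such that
$$\Phi(d-\tfrac18)=\tfrac12,\qquad\Phi(d+\tfrac18)=k+1\qquad(d=1,\dots,k).$$
Apply Proposition \ref{P-RETURN} with $\epsilon=\frac1{10}$, and fix $U\in\mathcal U$. For $\nu\geq\nu_0$, the Galerkin period map $G_\nu$ is a continuous self-map of $\mathcal A\cap W_\nu$. By \eqref{RET}, it has the covering property
\begin{equation}\label{COVER}
r=\min I_d\ \Longrightarrow\ r'<\min I_1,\qquad r=\max I_d\ \Longrightarrow\ r'>\max I_k.
\end{equation}

Fix $\omega\in\mathbb S$, and let $\varrho_j(r)$ be the first coordinate of $G_\nu^j(\kappa r^q\omega)$. We construct nested compact intervals $J_j$ with $\varrho_j(J_j)=I_{d_j}$, starting from $J_0=I_{d_0}$. If $\varrho_j(J_j)=I_{d_j}$, then \eqref{COVER} shows that the continuous function $\varrho_{j+1}$ takes values on both sides of $I_{d_{j+1}}$ on $J_j$. It therefore maps some compact subinterval $J_{j+1}$ onto $I_{d_{j+1}}$.

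A point of $\bigcap_jJ_j$ gives a Galerkin solution with constant initial value whose first coordinate at time $jT$ lies in $I_{d_j}$ for all $j$. Let $\nu\to\infty$ along a diagonal subsequence. The limit is a global strong solution with the same property. The first inequality in \eqref{RET} gives \eqref{ITIN}.

\noindent\textbf{Part (iii).} Now $\mathbb S=S^2$. Let $(d_j)$ have period $P$, and consider
$$X=\prod_{j\in\mathbb Z/P\mathbb Z}\big(I_{d_j}\times S^2\times(\mathcal D\cap W_\nu)\big).$$
Write its points as $(\varrho_j,\omega_j,w_j)_j$, and let $(\varrho_j',\omega_j',w_j')$ be the image of the $j$-th factor under $G_\nu$. Let $\mathcal P_d$ be the nearest point projection of $\R$ onto $I_d$. Define a continuous map $\Theta:X\to X$ whose $j$-th component is
$$\big(\mathcal P_{d_j}(\varrho_j+\varrho_{j+1}-\varrho_j'),\ \omega_{j-1}',\ w_{j-1}'\big).$$

The space $X$ is the product of $(S^2)^P$ and a finite-dimensional compact convex set. By the last inequality in \eqref{RET} and Lemma \ref{L-CODE}, the map $(r,\omega,w)\mapsto\omega'$ is homotopic to $(r,\omega,w)\mapsto\omega$. So $\Theta$ acts on rational homology as the cyclic shift of $(S^2)^P$. This homology lies in even degrees. The shift permutes its $2^P$ standard basis elements and fixes exactly two of them. Thus the Lefschetz number of $\Theta$ is $2$, and $\Theta$ has a fixed point.

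At a fixed point, \eqref{COVER} prevents $\varrho_j$ from being an endpoint of $I_{d_j}$. Hence $\varrho_{j+1}=\varrho_j'$. We also have $\omega_{j+1}=\omega_j'$ and $w_{j+1}=w_j'$. We have found a $PT$-periodic Galerkin solution that starts in $\mathcal A$ and has the prescribed itinerary. Letting $\nu\to\infty$ along a subsequence, we obtain a $PT$-periodic strong solution satisfying \eqref{ITIN}.
\end{proof}

\begin{Rem}
The initial values in part (ii) all lie on one segment of constant fields. Among $k^j$ solutions with different first $j$ symbols, two therefore start at distance $O(k^{-j})$ from each other. Their distance exceeds $\frac12$ at some time before $jT$. For these currents, any Lipschitz bound for the dependence on the initial value must thus grow exponentially with the length of the time interval.
\end{Rem}

\subsection{Classification of Magnetostatic Coils}
\begin{proof}[Proof of Proposition \ref{P-FORGET}]
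Suppose that the fields are constant. Let $\overline m(t)\in\R^3$ solve
$$\overline m'=-(1+|\overline m|^2)\overline m+\overline m\times u+u.$$
Then $\nabla\overline m$, $\rho$ and $\rho_\partial$ vanish, and \eqref{REL} gives $\|m(t)-\overline m(t)\|\leq e^{-t}\|m(0)-\overline m(0)\|$ for every solution $m$. If the currents are $T$-periodic, the period map of this ordinary differential equation is a contraction of $\R^3$. Its fixed point gives a $T$-periodic solution that attracts all solutions, so there is no other one.

Suppose now that the currents are constant. The energy
$$\mathcal E(m)=\av{\tfrac12|\nabla m|^2+\tfrac12|m|^2+\tfrac14|m|^4-u\cdot m}$$
is $1$-convex in $L^2$ and has a unique minimizer $m_*$. With $H=\Delta m-(1+|m|^2)m+u$, equation \eqref{LLB} reads $m_t=H+m\times H$. By \eqref{MAX} we may test with $H$ for $t>0$, and we obtain
$$\frac d{dt}\mathcal E(m)=-\|H\|^2\leq-2\big(\mathcal E(m)-\mathcal E(m_*)\big).$$
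The result follows because $\frac12\|m-m_*\|^2\leq\mathcal E(m)-\mathcal E(m_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-DICH}]
By Proposition \ref{P-FORGET}, (a) implies (b) and (c).

Suppose that $B=B_k$ is not constant. Since $\operatorname{div}B=0$ and $\operatorname{curl}B=0$, its components are harmonic and hence analytic. The identity $\Delta|B|^2=2|\nabla B|^2$ shows that $|B|$ is not constant, so \eqref{H} holds. If we had $B=\beta(x)c$ with a fixed vector $c\neq0$, then $\nabla\beta\cdot c=0$ and $\nabla\beta\times c=0$, and $B$ would be constant. Thus $B$ is not collinear.

All parts of Theorems \ref{T-UNIV} and \ref{T-CHAOS} therefore apply to this coil, with the other currents set to zero. Choose a bounded current in the open set $\mathcal U$ of Theorem \ref{T-CHAOS}(iii). The constant sequences $d_j=1$ and $d_j=2$ give two distinct $T$-periodic solutions. Hence both (b) and (c) fail.
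\end{proof}

\end{document}
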